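# Frugal Merging for Estimating Quantiles of I.I.D. Data: √log n Memory Suffices for the Root-n Rate, and Comparison-Based Summaries Need It

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that compute a quantile for each of many groups often summarize a group in pieces and then merge the summaries. When $n$ i.i.d. items are read as one stream, a constant number of words is known to give the median with the optimal rank error $O(n^{-1/2})$. We determine how much memory a comparison-based summary needs for this accuracy when it must be mergeable.

We give a summary that can be merged along any binary tree chosen independently of the item values. Given a polynomial upper bound on $n$ and a parameter $2\le k\le\sqrt{\log n}$, it uses $O(k+(\log\log n)^2)$ words. With probability $0.9$ it estimates a fixed quantile of any distribution with rank error $O(n^{-1/2+1/k^2})$. We also prove a matching lower bound. On the complete binary tree and any continuous distribution, every comparison-based summary that keeps $k$ items has error $\Omega(n^{-1/2+c/k^2})$, even if it is adaptive, randomized and carries unlimited side information. So $\Theta(\sqrt{\log n})$ words are necessary and sufficient for a mergeable comparison-based summary to attain the optimal rate.

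## 1 Introduction

Large aggregation queries run in stages. A network monitor keeps partial results for recent flows in fast memory and evicts them to a second engine. A cluster summarizes each user's response times on many machines and combines the results. A sensor network forwards summaries up a routing tree. In each case the system, not the algorithm, decides which summaries are combined. With millions of groups, each summary must also be very small.

Ma, Muthukrishnan and Sandler [1] introduced *frugal streaming* to meet the second requirement. They showed that on a stochastic stream, one whose items are independent draws from a distribution, one or two words can give a useful quantile estimate. With a constant number of words, the median can even be estimated at the optimal rate $n^{-1/2}$ [5]. These algorithms are sequential: they test each new item against an estimate built from earlier ones, and have no rule for combining two states. General mergeable summaries [2, 3] have such a rule, but they use order $1/\varepsilon$ words for error $\varepsilon$. At the optimal rate this is $\sqrt n$ words.

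We ask how frugal a mergeable summary of stochastic data can be. Our contributions are the following.

- **An algorithm for every merge tree.** Given a polynomial bound on $n$, it has error $O(n^{-1/2+1/k^2})$ with $O(k+(\log\log n)^2)$ words, for $2\le k\le\sqrt{\log n}$ (Theorem 1). The tree need not be balanced or known, but must not depend on the values. In particular, $O((\log\log n)^2)$ words give error $n^{-1/2+o(1)}$, and $O(\sqrt{\log n})$ words give $O(n^{-1/2})$.
- **A lower bound for all comparison-based summaries.** With $k$ items, the error on the complete binary tree is $\Omega(n^{-1/2+c/k^2})$ for every continuous distribution (Theorem 2). The summary may remember the outcome of every comparison ever made on its data.
- **A separation of merging from streaming.** In the comparison model, estimating the median at the optimal rate takes $\Theta(\sqrt{\log n})$ words with merging, against $O(1)$ in a stream. No constant number of items reaches even the optimal exponent.

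Section 2 fixes the model. Section 3 gives the algorithm and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2 Background and Notations

The input is $n$ independent items from a distribution on a totally ordered domain. Fix $q\in(0,1)$. The *rank error* of $x$ is the distance from $q$ to the interval $[\Pr(X<x),\Pr(X\le x)]$. Logarithms are base 2. The letters $C,c$ denote positive constants that may change between lines. Constants in the theorems may depend on $q$.

A *merge tree* is a rooted binary tree with one item at each leaf, fixed independently of the values and of the algorithm's coins. Each node computes its summary from those of its children. The root's summary gives the estimate.

A summary is *comparison-based* if it consists of input items and side information, and items are only compared, copied or discarded. The estimate is one of the stored items. A *word* holds one item or $O(\log\bar n)$ bits, where $\bar n\ge n$ is a bound known to the algorithm.

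For the upper bound we make two standard reductions.

1. Replace each item by $-\infty$ with probability $(1-q)/2$ and by $+\infty$ with probability $q/2$. Rank $p$ becomes $\frac12+\frac{p-q}2$. So a median estimate with error $\varepsilon<\min(q,1-q)/2$ is an original item with error at most $2\varepsilon$.
2. Break ties by independent uniform tags. Truncating the tags to $O(\log\bar n)$ bits changes the order with probability at most $0.01$.

The algorithm only compares items. In Sections 3 and 4 we may therefore assume that the items are uniform on $[-1,1]$ and that the target is $0$. Almost surely, no fixed threshold equals an item.

## 3 Frugal Merging Algorithm

For $n$ items, the function $\sum_i\operatorname{sgn}(t-X_i)$ has mean $nt$ and crosses zero at the sample median. The algorithm maintains an approximation to this function that is accurate near the crossing and coarse elsewhere.

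Fix $2\le k\le\sqrt{\log\bar n}$ and put
$$\gamma=k^{-2},\qquad \sigma(n)=n^{(1+\gamma)/2},\qquad \sigma_j=\sigma(2^j),$$
$$Z=Z_0+\ln\log\bar n,\qquad R(n)=80Z\sigma(n),\qquad D=32A^2.$$
The algorithm has three large constants, chosen in this order: a power of two $A$, then $C_1$, then $Z_0$. The function $\sigma(n)$ will be our bound on the standard deviation near the median.

### 3.1 Sketches

We use a version of the sketch of Karnin, Lang and Liberty [3]. A *$K$-sketch* receives items of unit weight. Round $K$ up to a power of two, and suppose first that a power of two $\bar W$ bounds the total weight.

If $\bar W\le K$, store everything. Otherwise let $H=\log(\bar W/K)$ and $h_0=\max(0,H-\log K)$.

- Reservoir sampling picks one item from each run of $2^{h_0}$ arrivals and passes it to level $h_0$. The sample of an unfinished run has the run's length as its weight.
- Items at level $h$ have weight $2^h$. A level $h<H$ has capacity $c_h=2\lceil K(2/3)^{H-h}\rceil$.
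- A full level is sorted and emptied. A fair coin sends either its odd or its even positions to level $h+1$. Level $H$ is never emptied.

When no bound is known, start with $\bar W=1$. Whenever the bound would be exceeded, double it and feed the stored items to a new sketch.

A weighted list is always fed as unit copies, in increasing or decreasing order according to a fair coin.

### 3.2 Blocks and Accumulators

A *block* has a size, which is the number of input items it represents, an integer offset $g$, and a list of items $x$ with positive integer weights $w_x$. It defines the nondecreasing function
$$G(t)=g+\sum_xw_x\operatorname{sgn}(t-x),\qquad \|G\|=\sup_t|G(t)|=|g|+\sum_xw_x .$$
A single item is a block of size 1, with $g=0$ and weight 1.

Every other block is an *accumulator*. It is created from $D$ blocks whose sizes lie in $[s,2s)$, where $s$ is a power of two. It starts empty and absorbs these blocks in turn by Algorithm 1. Afterwards it may absorb any block of at most $1/D$ times its current size.

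An accumulator keeps an interval $I$, its *window*, which is initially the whole line. *Epoch $j$* consists of the blocks that arrive while its size is in $[2^j,2^{j+1})$, for $2^j\ge As$.

**Algorithm 1 (Absorb).** *Input:* an accumulator of size $n$ and a block $B$.

1. If $n<As$, add the offset and weighted items of $B$ unchanged, and go to step 5.
2. If $B$ is the first block of an epoch $j$:
   - Set $I\leftarrow I\cap\{t:|G(t)|\le Z\sigma_j\}$.
   - Cut the line into *zones*, which stay fixed during the epoch. The zone of index 0 is $\{|G|\le\sigma_j\}$. The two zones of index $i\ge1$ are $\{2^{i-1}\sigma_j<\pm G\le2^i\sigma_j\}$.
   - Give each nonempty zone of index $i$ a new sketch with parameter $C_1(k2^{-i}+Z)$. Move the current weighted items into the sketches of their zones.
3. If $I$ is empty or $\|G\|>R(\max(n,Ds))/2$, *skip* $B$ by going to step 5.
4. Add to $g$ the offset of $B$, plus its weight left of $I$, minus its weight right of $I$. Feed its items in $I$ to the sketches of their zones.
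5. Add the size of $B$ to $n$.

From the first epoch on, the accumulator's weighted list is the content of its sketches. The window and the zones are intervals whose finite endpoints are items, so all steps use comparisons only.

**Example 3.1.** *Let $I=(3,8)$. Let $B$ have offset 0 and items $1,5,9$ with weights $2,1,1$. Step 4 adds $2-1=1$ to $g$ and keeps only the item 5. At $t=6$ this contributes $1+1=2$, which equals the original value $2+1-1$.*

In general, step 4 adds exactly the function of $B$ at thresholds inside $I$, apart from sketch error.

### 3.3 Merging and Querying

A summary is a list of blocks.

**Algorithm 2 (Frugal-Merge).** Concatenate the two lists. Then apply the first applicable rule until neither applies.

1. If $D$ blocks have sizes in a common range $[s,2s)$, with $s$ a power of two, replace them by a new accumulator.
2. If a block has at most $1/D$ times the size of the largest block, the largest block absorbs it.

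To answer a query, add the functions of all blocks and return the first stored item immediately after which the sum is positive. One spare input item is kept in case this gives no valid answer.

Algorithm 2 looks only at sizes. The blocks in a list are therefore independent, as are the blocks that an accumulator absorbs.

## 4 Analysis

In this section $C$ may depend on $A$, but not on $C_1$ or $Z_0$.

### 4.1 Memory and Sketch Error

**Lemma 1.** *A $K$-sketch stores $O(K)$ items and preserves total weight. Fix a threshold $t$. After total weight $W$ has arrived, the error in $\sum w_x\operatorname{sgn}(t-x)$ is a martingale with increments at most $CW/K$ and total conditional variance at most $C(W/K)^2$. This holds even if the input depends on earlier coins. The error is zero if all inputs lie on one side of $t$.*

*Proof.* Level $H$ holds at most $K$ items, and the other capacities sum to $O(K)$.

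Emptying level $h$ changes the sum by $0$, or by $\pm2^{h+1}$ with equal probabilities. It happens at most $\bar W/(2^hc_h)$ times. The resulting variance is at most
$$4\sum_{h<H}2^h\bar W/c_h\le 2(\bar W/K)^2\sum_{i\ge1}(3/4)^i .$$
Sampling occurs only if $2^{h_0}=\bar W/K^2$. Each of its at most $\bar W$ steps is unbiased, with increment and variance $O(2^{h_0})$. Finally, the successive bounds $\bar W$ double, and the last is below $2W$. ∎

**Lemma 2.** *A block of size $n$ has $\|G\|\le\min(n,R(n))$. During epoch $j$, $\|G\|\le CZ\sigma_j$. A summary occupies $O(k+Z\log Z)$ words.*

*Proof.* We use induction on blocks. Sketches do not change $\|G\|$, and absorbing $B$ increases it by at most the norm of $B$. So $\|G\|\le n$.

Step 1 handles at most $A$ blocks, of total norm at most
$$A\,R(2s)\le R(Ds)/4.\tag{1}$$
A later block has norm at most $R(\max(n,Ds))/2$. Step 3 therefore ensures $\|G\|\le R(\max(n,Ds))$. Once the accumulator has been created, $n\ge Ds$. In epoch $j$ we have $Ds\le(D/A)2^j$, which gives the second bound.

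It follows that there are $O(\log Z)$ zones, whose sketch parameters sum to $O(k+Z\log Z)$. After Algorithm 2, all sizes are within a factor $D$ of each other, and each dyadic range has fewer than $D$ blocks. So there are $O(1)$ blocks. ∎

### 4.2 Stability of the Window

Put $f=e^{-200Z}$ and $\rho(n)=\min\{1,Z\sigma(n)/(2n)\}$. The function $\rho$ is nonincreasing, and $f\log\bar n\le1/2$.

Call a block of size $n$ *sound* if, for every $|u|\le\rho(n)$:

- (a) $\mathbf E G(u)$ lies between $(1-f\log n)nu$ and $nu$;
- (b) $\operatorname{Var}G(u)\le\sigma(n)^2+(nu/Z)^2$;
- (c) $\mathbf E\exp(|G(u)-\mathbf EG(u)|/\sigma(n))\le200$.

Single items are sound. In Lemmas 3–6, consider an accumulator of size $n$ that has absorbed independent sound blocks with functions $G_l$ and sizes $b_l$. We show that it is sound too.

Every block up to the end of epoch $j$ has size at most $2^{j+1}/A$. So the epoch starts at a size between $2^j$ and $1.1\cdot2^j$, adds at most $1.1\cdot2^j$, and ends at a size of at most $2.1\cdot2^j$.

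Let $N(t)$ be the accumulator's total sketch error at $t$. As blocks arrive, including skipped ones, form the martingales
$$X^\circ(t)=\sum_l\big(G_l(t)-\mathbf EG_l(t)\big),\qquad X(t)=X^\circ(t)+N(t).$$
Windows are nested. Hence, if no block has been skipped and $t\in I$, then
$$G(t)=X(t)+\sum_l\mathbf EG_l(t).\tag{2}$$

**Lemma 3.** *Let $|t|\le\min(1,12Z\sigma_j/2^j)$ and $0<a\le1000$. Up to the end of epoch $j$, we have $\mathbf Ee^{\pm aX(t)/\sigma_j}\le e^{4a^2}$ and*
$$\Pr\big[\max|X(t)|\ge y\sigma_j\big]\le2e^{4a^2-ay},$$
*where the maximum is over time. The same bounds hold for $X^\circ$.*

*Proof.* For large $A$ we have $|t|\le\rho(b_l)$ for all the blocks involved. Let $\xi=(G_l(t)-\mathbf EG_l(t))/\sigma(b_l)$. By (b) and (c), $\mathbf E\xi^2\le5/4$ and $\mathbf Ee^{|\xi|}\le200$. Taylor expansion gives $\mathbf Ee^{\nu\xi}\le e^{\nu^2}$ for $|\nu|$ below an absolute constant.

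Take $\lambda=\pm a/\sigma_j$. Since $|\lambda|\sigma(b_l)\le1000\sqrt{2/A}$, block $l$ contributes a factor of at most $e^{\lambda^2\sigma(b_l)^2}$ to the moment generating function. Also $\sum\sigma(b_l)^2\le2.1\sigma_j^2$.

In each epoch, only the sketch of the zone containing $t$ affects $N(t)$. Its parameter is at least $C_1Z$. By Lemmas 1 and 2, for large $C_1$ the increments of $N(t)$ are at most $\sigma_j/1000$, and their conditional variances sum to at most $\sigma_j^2$. An increment of conditional variance $v$ thus contributes a factor of at most $e^{\lambda^2v}$.

So $\exp(\lambda X-\lambda^2V)$ is a supermartingale for an increasing process $V\le4\sigma_j^2$. Both bounds follow, the second by the maximal inequality. ∎

**Lemma 4.** *Fix $|u|\le\rho(n)$. There is an event $\mathcal G$ of probability at least $1-f$ on which no block is skipped and $0$ and $u$ always lie in $I$.*

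*Proof.* Let $u_j=4Z\sigma_j/2^j$. Let $\mathcal G$ be the event that, for every epoch $j$ and every $t\in\{0,u,\pm u_j\}\cap[-1,1]$, both $|X(t)|$ and $|X^\circ(t)|$ stay below $Z\sigma_j/4$ up to the end of that epoch. By Lemma 3 with $a=1000$, it fails with probability at most $16\log\bar n\cdot e^{4\cdot10^6-250Z}\le f$.

On $\mathcal G$ we argue by induction over time. At the start of epoch $j$, equation (2) gives, for $t\in\{0,u\}$,
$$|G(t)|\le Z\sigma_j/4+1.1\cdot2^j\rho(2^j)\le0.8Z\sigma_j .$$
So both points stay in the window.

Suppose $u_j\le1$. If $u_j$ is still in the window, then (2) and (a) give $G(u_j)\ge2Z\sigma_j-Z\sigma_j/4$, and it is removed. The same holds for $-u_j$. Thus $I\subset(-u_j,u_j)$ during the epoch, and block $l$ raises $G(+\infty)$ by at most $G_l(u_j)$. At any point of the epoch the total rise is at most
$$1.1\cdot2^ju_j+Z\sigma_j/2\le5Z\sigma_j .$$
If $u_j>1$, the same bound follows from $\|G_l\|\le b_l$.

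Summing over epochs and using (1),
$$G(+\infty)\le R(Ds)/4+18Z\sigma_j\le R(\max(2^j,Ds))/2 .$$
The bound on $-G(-\infty)$ is symmetric. Hence the next block is not skipped. ∎

### 4.3 Accuracy

The zones near the crossing have the largest sketches and usually receive little weight. This is what keeps the factor $Z$ out of the main error term.

**Lemma 5.** *For $|u|\le\rho(n)$, we have $\mathbf EN(u)^2\le\gamma\sigma(n)^2/8+(nu/Z)^2/2$.*

*Proof.* Fix an epoch $j$. Let $i$ be the index of the zone containing $u$, and let $W$ be the total weight its sketch receives. Put
$$Y=\max(2^i,W/\sigma_j),\qquad y_0=1+2^j|u|/\sigma_j .$$
Always $Y\le CZ$ and $y_0\le Z$. We claim that
$$\Pr[Y>26y]\le f+Ce^{-y}\qquad(y_0\le y\le Z).\tag{3}$$

Let $t=12y\sigma_j/2^j$. By Lemmas 3 and 4 we may assume that $\mathcal G$ holds and that $|X(u)|\le y\sigma_j$ up to the end of the epoch. If $t\le1$, we may assume the same bound for $X(\pm t)$ and $X^\circ(\pm t)$.

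At the start of the epoch, (2) gives $|G(u)|\le2.1y\sigma_j$. So $2^i\le4.2y$, and $|G|\le4.2y\sigma_j$ on the zone. If $t>1$, then $W\le2.1\cdot2^j\le26y\sigma_j$ and we are done.

Suppose $t\le1$. The old weight in the zone is at most the increase of $G$ between the extreme points of the set formed by $u$ and the zone's old items. This is at most $8.4y\sigma_j$.

New weight lands in the intersection of the zone with $I$. That intersection lies to the left of $t$: either $t\notin I$ while $0\in I$, or (2) gives $G(t)\ge5y\sigma_j$ at the start of the epoch. Likewise it lies to the right of $-t$. So the new weight is at most
$$\tfrac12\sum_{l\text{ in epoch }j}\big(G_l(t)-G_l(-t)\big)\le1.1\cdot2^jt+2y\sigma_j=15.2y\sigma_j .$$
This proves (3), and hence $\mathbf EY^4\le Cy_0^4$.

By Lemma 1, the conditional variance added at $u$ in this epoch is at most
$$CC_1^{-2}\sigma_j^2\min(Y^4/k^2,\;Y^2/Z^2).$$
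Use the first term if $2^j|u|\le\sigma_j$, and the second otherwise. The expectation is at most $CC_1^{-2}\big(\gamma\sigma_j^2+(2^ju/Z)^2\big)$. Now sum over $2^j\le n$ and take $C_1$ large. ∎

**Lemma 6.** *The accumulator is sound.*

*Proof.* Every step of the algorithm commutes in distribution with the reflection $x\mapsto-x$. So $\mathbf EG$ is odd and $\mathbf EG(0)=0$. Fix $0\le u\le\rho(n)$, and write $\mu=\sum_l\mathbf EG_l(u)$ and $\sigma=\sigma(n)$.

(a) Sketch errors have mean zero. Apart from them, block $l$ contributes between $0$ and $G_l(u)-G_l(0)$ to $G(u)-G(0)$. It contributes the full amount if it is not skipped and $[0,u]\subset I$ when it is absorbed. That event contains $\mathcal G$ and is independent of $G_l$. Hence
$$(1-f)\mu\le\mathbf EG(u)\le\mu .$$
Since every $b_l\le n/2$, property (a) follows.

(b) On $\mathcal G$ we have $G(u)-\mu=X(u)$, and always $|G(u)-\mu|\le81Z\sigma$. Martingale increments are orthogonal, so
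$$\operatorname{Var}G(u)\le\sum_l\operatorname{Var}G_l(u)+\mathbf EN(u)^2+f(81Z\sigma)^2 .$$
As $b_l\le n/2$, the first term is at most $2^{-\gamma}\sigma^2+(nu/Z)^2/2$, and $2^{-\gamma}\le1-\gamma/2$. Lemma 5 bounds the second term. The third is at most $\gamma\sigma^2/8$, because $\gamma\ge e^{-Z}$.

(c) Lemma 3 for the last epoch gives $\mathbf Ee^{|G(u)-\mu|/\sigma}\le2e^4+fe^{81Z}\le111$. Replacing $\mu$ by $\mathbf EG(u)$ costs a factor of at most $e^{fZ}$. ∎

**Theorem 1.** *Let $2\le k\le\sqrt{\log\bar n}$. Frugal-Merge is comparison-based and uses $O(k+(\log\log\bar n)^2)$ words. For every distribution and every merge tree on $n\le\bar n$ independent items, its rank error is $O(n^{-1/2+1/k^2})$ with probability at least $0.9$.*

*Proof.* The memory bound is Lemma 2. By Lemma 6 and induction, all blocks are sound.

Let $G$ be the sum of the root's blocks and let $u=20\sigma(n)/n$. We may assume $u\le1$, and then $u\le\rho(n)$. We have $\mathbf EG(u)\ge10\sigma(n)$ and $\operatorname{Var}G(u)\le2\sigma(n)^2$. By Chebyshev's inequality and symmetry, $G(-u)<0<G(u)$ with probability at least $0.96$. The returned item then lies in $(-u,u)$. The reductions of Section 2 finish the proof. ∎

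## 5 Lower Bound

Consider any comparison-based algorithm that keeps at most $k$ items on a complete binary tree. Its rules may depend on the node and on $n$, and its side information is unlimited. Fix all its coins.

The difficulty is that the comparisons remembered in the side information constrain the stored items through the discarded ones. We treat these constraints as an electrical network and show that its resistance is large.

### 5.1 The Comparison Graph

Let $S_v$ be the set of items stored at node $v$. We may assume that each node sorts the items it receives. The *transcript* $\tau_v$ records these orders throughout the subtree of $v$, and it determines which items form $S_v$. Disjoint subtrees are independent.

The law of the output's rank is the same for every continuous distribution. We choose the logistic distribution. Its density $e^{-V}$ has $|V'|\le1$, $0\le V''\le1$ and bounded $V'''$.

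At each internal node, create an *edge* between any two items that are consecutive in the sorted list and come from different children. The *length* $\ell_e$ of an edge is the distance between its endpoints. Let $\Gamma_v$ be the graph of edges created in the subtree of $v$. An item gains at most two edges at each node that receives it. Induction up the tree gives two facts.

- **(G1)** Any two items received by $v$ are joined in $\Gamma_v$ by a path along which the values are monotone.
- **(G2)** Given $\tau_v$, the items have the product density restricted to an open convex cone. The cone is the set on which every edge has its recorded orientation.

For (G2), note that by (G1) these orientations force every recorded order.

Give each edge the resistance $\ell_e^2$, and join each item to a ground by a unit resistor. The energy of a function $h$ on the items, and the effective conductance of item $a$, are
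$$\mathcal E(h)=\sum_ah_a^2+\sum_{e=ab}\frac{(h_a-h_b)^2}{\ell_e^2},\qquad c_a=\min\{\mathcal E(h):h_a=1\}.$$

### 5.2 Variance and Resistance

**Lemma 7.** *The value $x_a$ of every item $a$ satisfies $\operatorname{Var}(x_a\mid\tau)\ge\frac14\mathbf E[1/c_a\mid\tau]$.*

*Proof.* All expectations are conditional on $\tau$. On the cone, write $\ell_e=b_e\cdot x$, where $b_e$ is a difference of two coordinate vectors. Put
$$Q=\mathrm{Id}+\sum_eb_eb_e^{\top}/\ell_e^2,\qquad \psi=Q^{-1}\mathbf 1_a .$$
Then $\psi_a=\psi^\top Q\psi=1/c_a$.

Each column of $Q^{-1}$ lists the voltages of a unit current from one item to the ground. Such a current is at most 1 on every resistor. So the entries of $Q^{-1}$ lie in $[0,1]$, and those of $Q^{-1}b_e$ are at most $\min(1,\ell_e^2)$ in absolute value. In particular $|b_e\cdot\psi|\le\min(1,\ell_e^2)$.

With $z_e=b_e\cdot\psi/\ell_e$, the Jacobian of the vector field $x\mapsto\psi$ is
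$$J=2\sum_ez_e\,Q^{-1}b_eb_e^\top/\ell_e^2 .$$
By the bounds above, $J$ is bounded on the cone. Thus $\psi$ is Lipschitz, and it is tangent to every facet.

The matrix $P_{ee'}=b_e^\top Q^{-1}b_{e'}/(\ell_e\ell_{e'})$ satisfies $0\preceq P\preceq\mathrm{Id}$. Hence
$$\operatorname{tr}J^2=4\sum_{e,e'}z_ez_{e'}P_{ee'}^2\le4\sum_ez_e^2\sum_{e'}P_{ee'}^2\le4\sum_ez_e^2.\tag{4}$$

Let $p\propto e^{-\Phi}$ be the conditional density, where $\Phi=\sum_iV(x_i)$. Let $S=\operatorname{div}\psi-\psi\cdot\nabla\Phi$. For small $|\eta|$, the map $x\mapsto x+\eta\psi$ sends the cone injectively into itself. So $p_\eta(x)=p(x+\eta\psi)\det(\mathrm{Id}+\eta J)$ has integral at most 1. Uniformly in $x$,
$$p_\eta/p=1+\eta S+\tfrac{\eta^2}2\big(S^2-\operatorname{tr}J^2-\psi^\top\nabla^2\Phi\,\psi\big)+O(|\eta|^3).$$
Take expectations, add the inequalities for $\eta$ and $-\eta$, and let $\eta\to0$. With (4) this gives
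$$\mathbf ES^2\le\mathbf E\big[\operatorname{tr}J^2+|\psi|^2\big]\le4\mathbf E[\psi^\top Q\psi]=4\mathbf E\psi_a .$$
Since $\psi$ is tangent to the boundary, the divergence theorem gives $\mathbf E[(x_a-\mathbf Ex_a)S]=-\mathbf E\psi_a$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 8.** *There is an absolute constant $C_2\ge1$ such that, for all $t$ and all $\omega>0$, the density of $x_a$ at $t$ given $\tau$ is at most*
$$C_2/\omega+C_2\,\mathbf E\big[\sqrt{c_a}\;\mathbf 1\{|x_a-t|\le3\omega\}\mid\tau\big].$$

*Proof.* We use two standard facts (see [17]). Marginals of log-concave densities are log-concave. A log-concave density on the line with mean $\mu$ and standard deviation $s$ is at most $C/(s+|t-\mu|)$ at $t$. By (G2) these apply to $x_a$.

If $s+|t-\mu|\ge\omega$, the first term suffices. Otherwise $|x_a-t|\le3\omega$ with probability at least $3/4$. By Lemma 7 and Markov's inequality, $1/c_a\le16s^2$ with probability at least $3/4$. So the expectation in the statement is at least $1/(8s)$. ∎

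### 5.3 Counting Short Edges

Let $\Lambda\ge1$ and $0<\beta\le0.01$ be parameters, to be chosen later. Put
$$\lambda_j=\sqrt{\Lambda2^je^{-\beta j}},\qquad\delta_j=\frac1{k\lambda_j},\qquad\theta=\frac{\delta_j}{\delta_{j+1}}\in[1.4,\sqrt2].$$
Since $2/\theta^3\le3/4$,
$$\sum_{h<j}2^{j-h}/\delta_h^3\le3/\delta_j^3.\tag{5}$$

We prove the following statement by induction on the height $j$.

> **(H$_j$)** If $v$ has height $j$, then any item of $S_v$ chosen as a function of $\tau_v$ has density at most $\lambda_j$.

It holds at the leaves. It implies $\mathbf E|S_v\cap I|\le|I|/\delta_j$ for every interval $I$. Assume it for all $j<d$, and consider a tree of height $d$ with $n=2^d$ leaves. The constants in Lemmas 9–11 do not depend on $\Lambda$, $\beta$ or $k$.

The first step shows that the algorithm cannot collect items with unusually short edges.

**Lemma 9.** *Let $v$ have height $j<d$. The expected number of items of $S_v\cap I$ that have an edge of length at most $\varepsilon$ in $\Gamma_v$ is at most $288\,\varepsilon|I|/\delta_j^2$.*

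*Proof.* We use induction on $j$. Leaves have no edges. Let $r=\delta_j/72$. If $\varepsilon\ge r/2$, the claim follows from (H$_j$), so assume $\varepsilon<r/2$. Call a counted item $x$ *clean* if it has an edge $xz$ of length at most $\varepsilon$ and every other edge at $x$ or $z$ is longer than $r$.

*Clean items.* Fix the transcript, a stored item $x$ and a neighbor $z$, say with $z<x$. Let $F_z$ be the event that:

- $x\in I$;
- all other edges at $x$ are longer than $r$;
- every position in $(x-r,x)$ for $z$ is consistent with the transcript.

This event does not involve the value of $z$, and it holds if $x$ is clean through $z$. Since $|V'|\le1$, conditioning on the other values gives
$$\Pr[F_z,\ |x-z|\le\varepsilon\mid\tau_v]\le(2\varepsilon/r)\Pr[F_z,\ |x-z|<r\mid\tau_v].$$
The events on the right are disjoint for different $z$. So the expected number of clean items is at most $(2\varepsilon/r)|I|/\delta_j=144\,\varepsilon|I|/\delta_j^2$.

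*Other items.* Such an $x$ has an edge $xz$ of length at most $\varepsilon$, and there is a second edge of length at most $r$ at $x$ or $z$. Let $w$ be the higher of the nodes that created these two edges. As $x\in S_v$, it is stored at a child $w'$ of $w$. Let $w''$ be the other child. One of three cases holds.

1. $x$ has an edge of length at most $\varepsilon$ in $\Gamma_{w'}$, and $S_{w''}$ has an item within $2r$ of $x$.
2. $x$ has an edge of length at most $2r$ in $\Gamma_{w'}$, and $S_{w''}$ has an item within $\varepsilon$ of $x$.
3. $S_{w''}$ has an item within $\varepsilon$ of $x$ that has an edge of length at most $2r$ in $\Gamma_{w''}$.

This is immediate if only one of the two edges was created at $w$. If both were, their unshared endpoints come from the same child and are within $2r$ of each other. Then (G1) gives case 2 or 3.

Let the children have height $h$. By their independence, (H$_h$) and the induction hypothesis, each case accounts for at most $4\cdot288\,r\varepsilon|I|/\delta_h^3$ items in expectation. There are $2^{j-h}$ choices of $w'$. By (5) the total is at most $36\cdot288\,r\varepsilon|I|/\delta_j^3=144\,\varepsilon|I|/\delta_j^2$. ∎

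Fix a point $t$. For $j<d$, let $I_j$ be the open interval of length $\delta_j$ centered at $t$. Let $\mathcal C_j$ be the set of items joined to an item stored at the root by a path, possibly trivial, that lies in $I_j$. Put
$$Y_j=\sum_{e\text{ touching }\mathcal C_j}(1+\ell_e/\delta_j)^{-3/2}.$$

**Lemma 10.** *Both $\mathbf E|\mathcal C_j|$ and $\mathbf EY_j$ are at most $C2^{d-j}$.*

*Proof.* Fix $0\le i\le j$. The expected number of edges that are created above height $i$ and have an endpoint in $I_j$ is at most
$$\sum_{h=i}^{d-1}2\cdot2^{d-h}\delta_j/\delta_h\le C2^{d-i}\delta_j/\delta_i.\tag{6}$$

Call an edge *$i$-late* if it has length at most $\delta_i$, is created at height at most $i$, and has an endpoint in $I_j$ that gained an edge of length at most $\delta_i$ at a lower node. By Lemma 9, independence of siblings and (5), the expected number of $i$-late edges is at most
$$\sum_{h<i}2^{d-h}\cdot\frac{288\,\delta_i\delta_j}{\delta_h^2}\cdot\frac{2\delta_i}{\delta_h}\le C2^{d-i}\delta_j/\delta_i.\tag{7}$$

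Consider the graph on the items in $I_j$ formed by the edges created at height at most $j$. Its edges that are not $j$-late form a matching. Indeed, two of them with a common endpoint, $xz$ and $xz'$, would have to be created at the same node. By (G1), $z$ would then have an earlier edge of length at most $\delta_j$, making $xz$ late.

So a component with $m$ late edges has at most $2(m+1)$ vertices. A component that meets $\mathcal C_j$ contains a root item or an endpoint of a higher edge, and hence an item stored at height $j$. The expected number of such items in $I_j$ is at most $2^{d-j}$. Together with (7) for $i=j$, this bounds $\mathbf E|\mathcal C_j|$.

Next count the edges of length at most $\delta_i$ that touch $\mathcal C_j$. Apart from at most two per item of $\mathcal C_j$, each is counted in (6) or (7). Their expected number is thus at most $C2^{d-j}(2/\theta)^{j-i}$. For $i=0$, (6) gives this bound for edges of all lengths. Grouping edges by length,
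$$\mathbf EY_j\le C2^{d-j}\sum_{s\ge0}(2\theta^{-5/2})^s .$$
The series converges because $1.4^{5/2}>2$. ∎

### 5.4 The Loss at Each Level

**Lemma 11.** *There is an absolute constant $C_3$ with the following property. Let $\beta=2/(C_3\Lambda k^2)$ and $0\le m<d$. Then there is a random function $h$ that equals 1 on all root items within $\delta_m/4$ of $t$ and satisfies $\mathbf E\,\mathcal E(h)\le2ne^{-\beta m}$.*

*Proof.* Let $\varphi_j$ equal 1 within $\delta_j/4$ of $t$, vanish outside $I_j$, and be linear in between. Let $h_j$ equal $\varphi_j$ on $\mathcal C_j$ and 0 on all other items. Take
$$h=\alpha_*+\sum_{j=0}^m\alpha_jh_j,\qquad\text{where }\ \alpha_*+\sum_j\alpha_j=1 .$$

Consider an edge $xy$ of length $\ell$, and let $\Delta_j=h_j(x)-h_j(y)$. If $\Delta_j\ne0$, one endpoint is in $\mathcal C_j$, and the other is either in $\mathcal C_j$ or outside $I_j$. So $\Delta_j=\varphi_j(x)-\varphi_j(y)$, and
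$$|\Delta_j|/\ell\le\min(1/\ell,\,4/\delta_j)\le5/(\ell+\delta_j).$$

Let $a$ be the distance from $t$ to the nearer endpoint. If $\Delta_j\neq0$, then $2a<\delta_j<4(a+\ell)$. If also $\delta_j\ge8\ell$, then $2a<\delta_j<8a$, which holds for at most five values of $j$. The terms with $\delta_j<8\ell$ are bounded by a geometric series, so
$$\sum_{j:\Delta_j\ne0}(1+\ell/\delta_j)^{-1/2}\le C .$$
By Cauchy–Schwarz, the energy of the edge is at most $C\sum_{j:\Delta_j\ne0}\alpha_j^2\delta_j^{-2}(1+\ell/\delta_j)^{-3/2}$. All edges together contribute at most $C\sum_j\alpha_j^2Y_j/\delta_j^2$.

Again by Cauchy–Schwarz, the ground resistors contribute at most $2n\alpha_*^2+C\sum_j\alpha_j^22^{j/2}|\mathcal C_j|$. Since $2^{j/2}\le\delta_j^{-2}$, Lemma 10 gives an absolute constant $C_3$ with
$$\mathbf E\,\mathcal E(h)\le n\Big(2\alpha_*^2+C_3\Lambda k^2\sum_{j=0}^m\alpha_j^2e^{-\beta j}\Big).$$
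The minimum of the right side over the coefficients is
$$n\Big(\frac12+\frac\beta2\sum_{j=0}^me^{\beta j}\Big)^{-1}\le2ne^{-\beta m}.\qquad∎$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Run any randomized comparison-based summary that keeps at most $k$ items on the complete binary tree, with $n$ independent items from a continuous distribution. Then for every $\varepsilon>0$,*
$$\Pr[\text{rank error}\le\varepsilon]\le C\,\varepsilon\,n^{1/2-c/k^2}.$$
*In particular, error $O(n^{-1/2})$ with constant probability requires $k=\Omega(\sqrt{\log n})$.*

*Proof.* Let $L=\lceil\log_{1.4}(24C_2k)\rceil$, and take $\beta$ as in Lemma 11. Choose an absolute constant $\Lambda\ge16C_2^2$ so large that $\beta\le0.01$ and $\beta L\le\ln2$ for every $k\ge1$.

We complete the induction. Fix $t$, and put $\omega=2C_2/\lambda_d$ and $m=d-L$. If $m\ge0$, then $3\omega\le\delta_m/4$, and we take $h$ from Lemma 11. If $m<0$, take $h\equiv1$. In both cases $\mathbf E\,\mathcal E(h)\le4ne^{-\beta d}$, and every root item $a$ within $3\omega$ of $t$ has $c_a\le\mathcal E(h)$.

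Average Lemma 8 over transcripts. The density of the chosen item at $t$ is at most
$$\lambda_d/2+C_2\sqrt{\mathbf E\,\mathcal E(h)}\le\lambda_d/2+2C_2\sqrt{ne^{-\beta d}}\le\lambda_d .$$
This proves (H$_d$).

So the output has density at most $\sqrt\Lambda\,n^{1/2-c/k^2}$, for every setting of the coins. If $\varepsilon\le\min(q,1-q)/2$, the points of rank error at most $\varepsilon$ form an interval of length at most $C\varepsilon$. For larger $\varepsilon$ the bound is trivial. ∎

Take $\bar n=n$ in Theorem 1, with $n$ a power of two. For a budget of $k$ words with $C(\log\log n)^2\le k\le\sqrt{\log n}$, the two theorems show that the best error a comparison-based summary can guarantee over all merge trees is $n^{-1/2+\Theta(1/k^2)}$, up to constant factors.

## 6 Related Work and Algorithms to Compare

### 6.1 Sequential Algorithms

For random-order streams, Guha and McGregor [4] use a constant number of words to come within about $\sqrt n$ positions of a given rank. McGregor and Valiant [5] come within $n^{1/3+o(1)}$ positions of the median with a constant number of items and counters. On i.i.d. data this is rank error $O(n^{-1/2})$, and it is the streaming side of our separation. The idea of keeping a window of items and only counting the rest goes back to Munro and Paterson [6].

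### 6.2 Mergeable Summaries

The q-digest [7], the summaries of Agarwal et al. [2] and the sketch of Karnin, Lang and Liberty [3] handle arbitrary inputs with at least order $1/\varepsilon$ words. Section 3.1 and Lemma 1 adapt [3] and are not new.

For arbitrary inputs and constant failure probability, [3] attains the optimal streaming space while being mergeable. Domes and Veselý [8] come close to the same conclusion for relative error. Our results show that for stochastic inputs, mergeability does cost memory.

### 6.3 The Remedian

The remedian of Rousseeuw and Bassett [9] takes repeated medians on a fixed tree. With $r$ buffers of width $b$, it handles $b^r$ items in $rb$ words. As $b\to\infty$, its asymptotic variance is $(\pi/2)^{r-1}$ times that of the sample median (see [10]). It always uses $\Omega(\log n)$ words, and keeping this factor bounded takes polynomial memory.

### 6.4 Lower Bounds

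Cormode and Veselý [11] prove a tight bound for deterministic comparison-based summaries on adversarial streams. Losses that compound over the levels of a tree are known for read-once formulas [12] and for reconstruction with bounded messages [13]. Those arguments concern messages from a finite alphabet, whereas our summaries hold real items and unlimited side information.

Proving fluctuations by a deformation that respects hard constraints is a method from statistical mechanics [14, 15]. Inequality (4) is the strong self-concordance of the logarithmic barrier [16]. The test function in Lemma 11 follows the Nash-Williams method for bounding resistance [18].

## 7 Conclusions and Future Directions

On i.i.d. data, a fixed quantile can be estimated at the optimal rate along any merge tree with $O(\sqrt{\log n})$ words, and no comparison-based summary does so with asymptotically fewer. With less memory the exponent degrades by $\Theta(1/k^2)$, down to budgets of order $(\log\log n)^2$.

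Three questions remain. First, the lower bound holds for every $k$, but our algorithm has an additive $(\log\log n)^2$ term. We do not know whether constant memory gives error $n^{-1/2+\eta}$ on all trees for each fixed $\eta>0$. Second, Theorem 2 does not cover algorithms that do arithmetic on items, as those of [1] do, and such algorithms may need less memory. Third, our constants are very large and we report no experiments. A practical version would need a sharper analysis of the window.
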